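# Generalizing the Fiber Sampling Tensor Decomposition Beyond Low Multilinear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fiber Sampling Tensor Decomposition (FSTD) of Caiafa and Cichocki recovers a real $N$-way tensor from the fibers crossing a $P\times\dots\times P$ subtensor, provided that the subtensor has the multilinear rank of the whole tensor. We prove exact decompositions under weaker hypotheses.

First, the same fibers suffice, with a core still computed from the subtensor, whenever the subtensor attains, for each pair of modes, the largest rank of a matrix obtained by contracting the other modes. For suitable tensors this reaches multilinear ranks above $(P/2)^{N-1}$. FSTD stops at $P$, and no Tucker representation built on these fibers can exceed $P^{N-1}$.

Second, we consider linear combinations of outer products of factors of order at most $d<N$, with at most $R$ factors on each mode. The Tucker model is the case $d=1$. Every such tensor is a linear combination of outer products of its own sections (fibers, slices, etc.) of order at most $d$, through a subtensor of side $P\le N2^NR$. Some tensors require $P\ge R$. The coefficients can be found from a number of further entries that is independent of the mode sizes. They can be found from the subtensor alone if we allow $P=O(R^2)$, for fixed $N$. We prove that suitable indices exist, but do not treat their efficient selection or noisy data.

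**Keywords:** CUR decomposition, $N$-way array, fiber sampling, Tucker decomposition, partition rank.

## 1 Introduction

A matrix $\mathbf Y$ is determined by some of its columns $\mathbf C$ and rows $\mathbf R$ once their intersection $\mathbf W$ has the same rank as $\mathbf Y$ [1]:

$$\mathbf Y=\mathbf C\mathbf W^\dagger\mathbf R.\tag{1}$$

Caiafa and Cichocki [2] extended this identity to $N$-way arrays. Select $P$ indices in each mode. Let $\underline W$ be the resulting subtensor of $\underline Y$, and let $\mathbf C_n$ contain the $P^{N-1}$ mode-$n$ fibers through it. Their main theorem (FSTD1) states that if $\underline W$ and $\underline Y$ both have multilinear rank $(R,\dots,R)$, then

$$\underline Y=[\![\underline U;\mathbf C_1,\dots,\mathbf C_N]\!],\qquad \underline U=[\![\underline W;\mathbf W_{(1)}^\dagger,\dots,\mathbf W_{(N)}^\dagger]\!].\tag{2}$$

Their second formula (FSTD2) keeps only $R$ fibers per mode.

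Both formulas need a subtensor whose side is at least the multilinear rank. For a tensor of full multilinear rank they read every entry, even when the tensor has few parameters. An example is

$$y_{ijkl}=a_{ij}b_{kl}+a'_{ik}b'_{jl}+a''_{il}b''_{jk}.\tag{3}$$

In this paper we remove that restriction in two steps.

In the first step we keep the sample and the form of (2), and change only the core. The multilinear rank is then replaced by the largest rank $\rho$ of a matrix obtained by contracting $N-2$ modes with vectors (Theorems 2 and 3). The new hypothesis follows from that of FSTD1, and it can always be met with $P\le\binom N2\rho$. This can reduce $P$ from $R$ to $O(R^{1/(N-1)})$.

In the second step we allow factors that carry up to $d$ modes, grouped differently in different terms as in (3). We obtain a *Section Sampling Tensor Decomposition* (SSTD), for which we prove the following, with $N$ fixed.

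- With $O(R^2)$ indices per mode, the cores are computed from $\underline W$ alone (Theorem 4).
- The decomposition already exists with $O(R)$ indices per mode, which is the optimal order (Theorem 5). Its cores are then found from a number of further entries bounded in terms of $N$ and $R$.
- As in FSTD2, one needs no more sections of order $d$ than the model has factors of order $d$ (Theorem 6). In particular, every tensor (3) of side $I$ is recovered from $6I^2+O(I)$ suitably chosen entries.

### 1.1 Related works

Cross approximation in the Tucker format goes back to [3]. Cai, Hamm, Huang and Needell [4] showed that equality of multilinear ranks is necessary for (2), so any extension needs a different core. Zhang [5] reduced the sample to the dimension of the set of tensors of given multilinear rank. The tensor-train and hierarchical formulas [6, 7], and the recent extensions [8, 9], also rely on unfoldings of low rank.

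For $d=N-1$, our parameter $R$ is Naslund's partition rank [10], and the closest results come from its study. Bik, Draisma and Eggermont [11] introduced the method of solving a polynomial equation of a tensor for one entry; see [12] for a general qualitative theory. Draisma and Karam [13] combined this method with equations found by counting. Their argument essentially gives the case $d=N-1$ of Theorem 4, with $P$ polynomial in $R$, and Lemma 2 is a version of their count. The size of a subtensor that witnesses a large rank is studied in [13, 14], and linear bounds appear in [15]. That question concerns the rank of $\underline W$, whereas ours concerns reconstruction of the other entries.

Bik, Draisma, Lampert and Ziegler [16] express a tensor of small partition rank through polynomially many of its contractions. Cohen and Moshkovitz [17] and Moshkovitz and Zhu [18, 19] obtain decompositions by differentiating rational identities such as (1). Chen and Ye [20] study the relevant zero sets over infinite fields. We borrow the differentiation technique, and from [18] the idea of moving along kernels one mode at a time.

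A contraction with arbitrary vectors may involve every entry of the tensor. The main additional step here, Lemma 4, confines these vectors to $O(R)$ coordinates, in a way that permits an induction down to sections of any order $d$. To our knowledge, the resulting linear bound for reconstruction is new even for $d=N-1$.

### 1.2 Notation and definitions

Throughout, $\underline Y\in\mathbb R^{I_1\times\dots\times I_N}$, $1\le d<N$, $R\ge1$ and $[N]=\{1,\dots,N\}$. The mode-$n$ unfolding is $\mathbf Y_{(n)}$. We identify $\underline Y$ with its multilinear form $\underline Y(x_1,\dots,x_N)$. In a list of arguments, an index $i$ stands for the unit vector $e_i$, a colon leaves a mode free, and a set of indices restricts it. Subscripts show which modes the arguments occupy; for example, $x_S=(x_n)_{n\in S}$. The matrix $\mathbf E_\alpha$ has columns $e_i$, $i\in\alpha$.

A *selection* consists of sets $\mathcal I_n\subseteq[I_n]$ of size at most $P$. Its intersection subtensor is $\underline W=\underline Y(\mathcal I_1,\dots,\mathcal I_N)$. We put $\mathcal I_S=\prod_{n\in S}\mathcal I_n$. Vectors $z_n$ are *supported on the selection* if each vanishes outside $\mathcal I_n$.

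An *$S$-section* is an array of order $|S|$ obtained by fixing the indices of all modes outside $S$. It is *selected* if these indices belong to $\mathcal I_{S^c}$. The selected $S$-sections are the columns of the matrix $\mathbf C_S(i_S,j)=\underline Y(i_S,j)$, $j\in\mathcal I_{S^c}$.

Let $\mathcal P_d$ be the set of partitions of $[N]$ into blocks of size at most $d$. An *SSTD of order $d$* is an identity

$$y_{i_1\dots i_N}=\sum_{\pi\in\mathcal P_d}\ \sum_{(j^S)_{S\in\pi}}\underline U_\pi\big((j^S)_{S\in\pi}\big)\prod_{S\in\pi}\mathbf C_S(i_S,j^S),\tag{4}$$

with *cores* $\underline U_\pi$. For $d=1$ this is the Tucker representation $[\![\underline U;\mathbf C_1,\dots,\mathbf C_N]\!]$.

We use two notions of rank. For $m<n$, let $\rho_{mn}(\underline Y)$ be the largest rank of an $I_m\times I_n$ matrix obtained by inserting vectors in all other modes.

Next, we write $\operatorname{rank}_d(\underline Y)\le R$ if there is a family of arrays, called *factors*, such that:

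- each factor carries a specified set of at most $d$ modes;
- each mode is carried by at most $R$ factors;
- $\underline Y$ is a linear combination of outer products of factors whose mode sets partition $[N]$.

Fixing a mode $b$ and grouping the products by the factor that carries it gives

$$\underline Y=\sum_{t=1}^R a_t\,g_t,\tag{5}$$

where $a_t$ is a factor carrying $b$ and $g_t$ is a multilinear form, possibly zero, in the modes not carried by $a_t$.

Thus $\operatorname{rank}_1$ is the largest rank of the matrices $\mathbf Y_{(n)}$. Also, $\operatorname{rank}_{N-1}$ is the *partition rank*: the least number of terms needed when each term is the outer product of two arrays on complementary nonempty sets of modes.

We will repeatedly use the following observation.

**(S)** A nonzero real polynomial takes a nonzero value at a point supported on the variables of any one of its monomials. Indeed, it remains a nonzero polynomial when the other variables are set to zero.

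## 2 Main results

### 2.1 Matrix case

We start with a known extension of (1) to spaces of matrices. The argument is that of Flanders [21].

**Theorem 1.** *Let $\mathcal M$ be a linear space of matrices whose largest rank is $\rho$. Suppose that $\mathbf M_0\in\mathcal M$ and that $\mathbf W_0=\mathbf M_0(\mathcal I,\mathcal J)$ has rank $\rho$. Put $\mathbf L=\mathbf M_0(:,\mathcal J)\mathbf W_0^\dagger$ and $\mathbf Q=\mathbf W_0^\dagger\mathbf M_0(\mathcal I,:)$. Then every $\mathbf M\in\mathcal M$ satisfies*

$$\mathbf M=\mathbf L\,\mathbf M(\mathcal I,:)+\mathbf M(:,\mathcal J)\,\mathbf Q-\mathbf L\,\mathbf M(\mathcal I,\mathcal J)\,\mathbf Q.\tag{6}$$

**Proof.** Choose bases in which $\mathbf M_0=\operatorname{diag}(\mathbf I_\rho,0)$. Border the leading block of $\mathbf M_0+t\mathbf M$ by a row $i>\rho$ and a column $j>\rho$. The resulting minor is $tm_{ij}+O(t^2)$ and vanishes identically, so $m_{ij}=0$. Hence $u^T\mathbf Mv=0$ whenever $u^T\mathbf M_0=0$ and $\mathbf M_0v=0$.

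In the original bases, (1) gives $(\mathbf I-\mathbf L\mathbf E_{\mathcal I}^T)\mathbf M_0=0$ and $\mathbf M_0(\mathbf I-\mathbf E_{\mathcal J}\mathbf Q)=0$. Therefore $(\mathbf I-\mathbf L\mathbf E_{\mathcal I}^T)\mathbf M(\mathbf I-\mathbf E_{\mathcal J}\mathbf Q)=0$, which is (6). ∎

### 2.2 Generalization to tensors: sampling fibers

The 3-way case shows the mechanism: the fibers determine the selected slices, and these determine the tensor.

**Theorem 2 (fiber sampling for 3-way tensors).** *Let $N=3$. If $\rho_{mn}(\underline W)=\rho_{mn}(\underline Y)$ for all three pairs of modes, then $\underline Y=[\![\underline U;\mathbf C_1,\mathbf C_2,\mathbf C_3]\!]$, with a core computed from $\underline W$ alone.*

**Proof.** Write $\mathcal I,\mathcal J,\mathcal K$ for the selected sets. Using $\underline W$, choose $z^0$ supported on $\mathcal K$ such that $\underline Y(\mathcal I,\mathcal J,z^0)$ has rank $\rho_{12}$. Apply Theorem 1 to the span of the frontal slices, with $\mathbf M_0=\underline Y(:,:,z^0)$:

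$$y_{ijk}=\mathbf L(i,:)\,\underline Y(\mathcal I,j,k)+\underline Y(i,\mathcal J,k)\,\mathbf Q(:,j)-\mathbf L(i,:)\,\underline Y(\mathcal I,\mathcal J,k)\,\mathbf Q(:,j).\tag{7}$$

The columns of $\mathbf L$ and $\mathbf Q^T$ are combinations of those of $\mathbf C_1$ and $\mathbf C_2$, respectively, with coefficients determined by $\underline W$.

For $k\in\mathcal K$, equation (7) therefore reads $\underline Y(:,:,k)=\mathbf C_1\mathbf U_k\mathbf C_2^T$, with $\mathbf U_k$ determined by $\underline W$. The other two pairs of modes give similar formulas for the slices in $\underline Y(\mathcal I,:,:)$ and $\underline Y(:,\mathcal J,:)$. Substitute these into (7), now with $k$ arbitrary. The entries of $\underline Y(\mathcal I,\mathcal J,k)$ form row $k$ of $\mathbf C_3$, so all three terms have the required form. ∎

For more modes we need higher derivatives. Fix a selection and a set $B\subseteq[N]$ with $|B|\ge2$. For vectors $x=(x_n)_{n\in B}$ and $z=(z_n)_{n\notin B}$, let $\xi(x,z)$ be the list of numbers

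$$\xi_{S,j}=\underline Y(x_S,j,z),\qquad S\subsetneq B,\quad j\in\mathcal I_{B\setminus S}.$$

A *local formula for $B$* is an identity

$$\underline Y(x,z)=H\big(\xi(x,z),z\big)\tag{8}$$

valid near a point $(0,z^0)$, where $z^0$ is supported on the selection and $H$ is smooth near $(\xi(0,z^0),z^0)$. It remains a local formula when the selection is enlarged.

Call a selected section *reducible* if it is a linear combination of outer products of selected sections of smaller order. If all selected sections of order greater than $d$ are reducible, then repeated substitution, starting from $\underline Y$ itself, gives (4).

**Lemma 1.** *Suppose that there is a local formula for $B$.*

*(a) Every selected $B$-section is reducible.*

*(b) If $H$ depends only on $\xi$, then every selected $A$-section with $A\supseteq B$ is reducible, with coefficients determined by $H$, $z^0$ and $\underline W$.*

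**Proof.** Fix a multi-index $i$. Put $x_n=s_ne_{i_n}$ for $n\in B$ and $z_n=z_n^0+s_ne_{i_n}$ for $n\notin B$. Write $\eta(s)=(\xi,z)$, and let $\partial_E$ denote the derivative $\prod_{n\in E}\partial/\partial s_n$ at $s=0$. Applying $\partial_{[N]}$ to (8), the chain rule gives

$$y_i=\sum_\tau H^{(|\tau|)}(\eta(0))\big[\partial_E\eta:E\in\tau\big].\tag{9}$$

Here $\tau$ runs over the partitions of $[N]$, and $H^{(m)}$ is the $m$-th derivative, viewed as a symmetric $m$-linear form. By multilinearity,

$$\partial_E\xi_{S,j}=\begin{cases}\underline Y\big(i_E,\,j,\,z^0_{(B\cup E)^c}\big),&E\cap B=S,\\[2pt]0,&\text{otherwise.}\end{cases}\tag{10}$$

In case (a), put $A=B$. Fix $i_n\in\mathcal I_n$ for $n\notin A$, and let $i_A$ vary. Since $z^0$ is supported on the selection, (10) is a linear combination of selected $(E\cap A)$-sections, with coefficients determined by $z^0$. When $E\cap A$ is empty, it is a constant determined by $z^0$ and $\underline W$. It vanishes when $E\supseteq A$, because $S\ne B$.

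The derivative $\partial_Ez$ vanishes unless $E=\{n\}$ with $n\notin B$. In case (a) it is therefore independent of $i_A$, and in case (b) it does not enter (9).

For each $\tau$, the nonempty sets $E\cap A$ partition $A$. Hence (9) is the required expansion. Finally, $\eta(0)$ is determined by $z^0$ and $\underline W$. ∎

**Theorem 3 (fiber sampling for $N$-way tensors).** *If $\rho_{mn}(\underline W)=\rho_{mn}(\underline Y)$ for all $m<n$, then*

$$\underline Y=[\![\underline U;\mathbf C_1,\dots,\mathbf C_N]\!],$$

*with a core computed from $\underline W$ alone. Every nonzero tensor has such a selection with $P\le\sum_{m<n}\rho_{mn}(\underline Y)$.*

**Proof.** Let $B=\{m,n\}$ and $\rho=\rho_{mn}(\underline Y)$. Using $\underline W$, choose sets $\alpha\subseteq\mathcal I_m$ and $\beta\subseteq\mathcal I_n$ of size $\rho$, and $z^0$ supported on the selection, such that $\underline Y(\alpha,\beta,z^0)$ is invertible. It stays invertible near $z^0$, while the whole contracted matrix has rank at most $\rho$. Thus (1) gives

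$$\underline Y(x_m,x_n,z)=\underline Y(x_m,\beta,z)\,\underline Y(\alpha,\beta,z)^{-1}\,\underline Y(\alpha,x_n,z).$$

This is a local formula in which $H$ depends only on $\xi$. Every set of at least two modes contains a pair, so Lemma 1(b) proves the first claim. The core is obtained by iterating (9).

For the second claim, take a $\rho\times\rho$ minor of the contracted matrix that is a nonzero polynomial in $z$. It has degree $\rho$ in each vector $z_l$. Its rows, its columns and the variables of one of its monomials use at most $\rho$ indices per mode. By (S), any selection containing these indices has $\rho_{mn}(\underline W)=\rho$. Take the union over all pairs. ∎

**Remark 1.** Theorem 3 applies whenever FSTD1 does. Indeed, (2) expresses $\underline Y$ as $\underline W$ multiplied by a matrix in each mode, so $\rho_{mn}(\underline Y)\le\rho_{mn}(\underline W)$. The reverse inequality always holds. Section 4.1 shows that the new hypothesis is strictly weaker for every $N\ge3$.

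### 2.3 Generalization to tensors: sampling sections

To treat factors of order $d$, we first need a substitute for the determinant. A *generalized minor of size $p$* is a polynomial in the entries of a $(d+1)$-way array of side $p$, of the form

$$D(\underline T)=\sum_{\sigma_1,\dots,\sigma_d\in S_p}c_\sigma\prod_{j=1}^p t_{j,\sigma_1(j),\dots,\sigma_d(j)},\tag{11}$$

where $S_p$ is the symmetric group. Each monomial uses every index of every mode exactly once.

**Lemma 2.** *Let $\ell=6R^2+dR$. There are generalized minors $D_0=1,D_1,\dots,D_\ell$, of sizes $0,\dots,\ell$, such that $D_\ell$ vanishes on all arrays of partition rank at most $R$, and*

$$D_{p+1}=t_{p+1,\dots,p+1}\,D_p+G_p,\tag{12}$$

*where $G_p$ does not involve $t_{p+1,\dots,p+1}$.*

**Proof.** For $p=\ell$, formula (11) has $(\ell!)^d$ distinct monomials, whose coefficients we regard as unknowns. There are fewer than $2^{dR}$ ways to split the $d+1$ modes in each of $R$ terms. Fix one, substitute $\underline T=\sum_{t=1}^Ra_t\otimes g_t$, and expand in the entries of the arrays $a_t$ and $g_t$.

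Each resulting monomial contains $p_t$ entries of $a_t$ and $p_t$ entries of $g_t$, for some numbers $p_t$ with sum $\ell$. It uses every index of every mode once, so these entries are distinct. Ordering the entries of each $a_t$ and each $g_t$ produces an ordering of the indices in each mode, and these $d+1$ orderings determine the ordered entries. The number of monomials is thus at most

$$\sum_{p_1+\dots+p_R=\ell}\frac{(\ell!)^{d+1}}{\prod_t(p_t!)^2}=(\ell!)^{d-1}\sum\binom{\ell}{p_1,\dots,p_R}^2\le(\ell!)^{d-1}R^{2\ell}.$$

Vanishing for all splittings therefore imposes fewer than $2^{dR}(\ell!)^{d-1}R^{2\ell}$ homogeneous linear equations. Since

$$\ell!\ge(\ell/e)^\ell\ge2^\ell R^{2\ell}\ge2^{dR}R^{2\ell},$$

there is a nonzero solution $D_\ell$.

Permuting the indices within a mode preserves partition rank. After permuting and scaling, we may assume that $\prod_jt_{j,\dots,j}$ has coefficient $1$. Now define $D_p=\partial D_{p+1}/\partial t_{p+1,\dots,p+1}$ for $p=\ell-1,\dots,0$. ∎

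We fix these polynomials, which depend only on $d$ and $R$. For $|B|=d+1$, let $\mu_B(\underline Y)$ be the largest $p\le\ell$ such that $D_p(\underline Y(\mathcal J_B,z))\ne0$ for some vectors $z$ and some lists $\mathcal J_n$, $n\in B$, of $p$ indices. Repeated indices are allowed.

**Theorem 4 (SSTD type 1, cores from the subtensor).** *Let $\operatorname{rank}_d(\underline Y)\le R$. If $\mu_B(\underline W)=\mu_B(\underline Y)$ whenever $|B|=d+1$, then (4) holds with cores computed from $\underline W$, $d$ and $R$ alone. Such a selection exists with*

$$P\le\binom N{d+1}(6R^2+dR).$$

**Proof.** Fix $B$ and use (5) with $b\in B$. No factor carries all of $B$, so inserting vectors $z$ outside $B$ leaves an array of partition rank at most $R$. Selecting or repeating indices preserves this bound. Hence $p=\mu_B(\underline Y)<\ell$.

Using $\underline W$, choose lists $\mathcal J_n$ from $\mathcal I_n$, and $z^0$ supported on the selection, with $D_p(\underline Y(\mathcal J_B,z^0))\ne0$. Append a vector $x_n$ to each list, and evaluate $D_{p+1}$ on the resulting array for arbitrary $z$.

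The value is linear in each $x_n$. By maximality of $p$, it vanishes when all the $x_n$ are unit vectors. It therefore vanishes identically. The corner entry of the array is $\underline Y(x,z)$, and all its other entries belong to $\xi$. Thus (12) gives the local formula

$$\underline Y(x,z)=-G_p(\xi)/D_p(\xi).$$

Applying Lemma 1(b) for every $B$ proves the first claim.

The polynomial $D_p(\underline Y(\mathcal J_B,z))$ has degree $p$ in each $z_n$. As in Theorem 3, (S) shows that $p$ indices per mode suffice to attain $\mu_B(\underline Y)$. Take the union over all $B$. ∎

We now reduce the number of indices to the optimal order in $R$.

**Theorem 5 (SSTD type 1, linear number of indices).** *Every tensor with $\operatorname{rank}_d(\underline Y)\le R$ has a decomposition (4) with*

$$P\le NR\sum_{m=d+1}^N\binom Nm\le N2^NR.$$

*For $d=N-1$, one can take $P\le(N-1)R$.*

The proof uses two lemmas. Fix a set $B$ with $|B|>d$ and a mode $b\in B$, and put $B'=B\setminus\{b\}$. We work with points $q=(q_n)_{n\ne b}\in\mathbb R^\nu$, where $\nu=\sum_{n\ne b}I_n$. Let $\zeta(q)=(q_n)_{n\notin B}$, and let $q[n\leftarrow v]$ be $q$ with $q_n$ replaced by $v$.

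Let $\mathbf M_n(q)\in\mathbb R^{I_b\times I_n}$ be obtained by inserting $q_m$ in every mode $m\ne b,n$. This matrix does not depend on $q_n$, and the vector $F(q)=\mathbf M_n(q)q_n$ does not depend on $n$. Put $Z=\{q:F(q)=0\}$.

A *pivot* for mode $n$ is a pair of sets $\alpha_n\subseteq[I_b]$, $\beta_n\subseteq[I_n]$ of equal size. It defines

$$\Delta_n(q)=\det\mathbf M_n(q)(\alpha_n,\beta_n),$$

$$\Pi_n(q)=\mathbf I-\mathbf E_{\beta_n}\,\mathbf M_n(q)(\alpha_n,\beta_n)^{-1}\,\mathbf M_n(q)(\alpha_n,:).\tag{13}$$

An empty pivot gives $\Delta_n=1$ and $\Pi_n=\mathbf I$. Where $\Delta_n(q)\ne0$, the map $\Pi_n(q)$ changes only the coordinates in $\beta_n$. It fixes $q_n$ if $q\in Z$, and it maps into $\ker\mathbf M_n(q)$ if $\mathbf M_n(q)$ has rank $|\beta_n|$.

**Lemma 3.** *There are pivots of size at most $R$ and a set $Z_0\subseteq Z$ with the following properties.*

*(i) If $q\in Z_0$ and $\Delta_n(q)\ne0$, then $q[n\leftarrow\Pi_n(q)v]\in Z_0$ for every $v$.*

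*(ii) There is a smooth map $z\mapsto q(z)\in Z_0$, defined near some $z^0$, such that $\zeta(q(z))=z$ and $\Delta_n(q(z^0))\ne0$ for all $n\ne b$.*

When $B=[N]$ there is no variable $z$, and the map in (ii) is a single point.

**Proof.** Call a rational map $\varphi$, from any real coordinate space into $Z$, *admissible* if at a generic point its Jacobian has rank at least $\nu-R$ and the Jacobian of $\zeta\circ\varphi$ is surjective.

*An admissible map exists.* The common zeros of the forms $g_t$ in (5) lie in $Z$. Since $|B|>d$, the modes of each $g_t$ include one from $B'$. Assign $t$ to the largest such mode.

Take variables $u=(u_n)_{n\ne b}$, and put $\varphi_n=u_n$ for $n\notin B$. Treat the modes $n\in B'$ in increasing order. After substitution of the components already defined, the equations $g_t=0$ assigned to $n$ are linear in $q_n$, over the field of rational functions of the earlier variables. Choose a projector $\mathbf K_n$ onto their solution space over this field, and put $\varphi_n=\mathbf K_nu_n$.

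The Jacobian of $\varphi$ is block triangular. Its diagonal blocks are identity matrices and the $\mathbf K_n$, whose coranks sum to at most $R$. Its rank is at least the sum of the ranks of these blocks, and $\zeta\circ\varphi$ is a coordinate projection. So $\varphi$ is admissible.

*Choice of $Z_0$ and the pivots.* For an admissible $\varphi$, the polynomials $f$ with $f\circ\varphi=0$ form a prime ideal $\mathfrak p(\varphi)$ of $\mathbb R[q]$. Chains of prime ideals in this ring have bounded length. We may therefore choose an admissible $\varphi$ for which $\mathfrak p=\mathfrak p(\varphi)$ is minimal under inclusion. Let $Z_0$ be the real zero set of $\mathfrak p$. The components of $F$ belong to $\mathfrak p$, so $Z_0\subseteq Z$.

The Jacobian of $F$ is the block row $[\mathbf M_n]_{n\ne b}$. Differentiating $F\circ\varphi=0$ shows that this block row has rank at most $R$ at $\varphi(u)$, for generic $u$. Thus the generic rank $r_n$ of $\mathbf M_n(\varphi(u))$ is at most $R$. Choose a pivot of size $r_n$ with $\Delta_n\circ\varphi\not\equiv0$.

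*Proof of (ii).* At a generic point, all the functions $\Delta_n\circ\varphi$ are nonzero and $\zeta\circ\varphi$ is a submersion. Compose $\varphi$ with a smooth local right inverse of $\zeta\circ\varphi$ through that point.

*Proof of (i).* The rational map

$$\tilde\varphi(u,v)=\varphi(u)\big[n\leftarrow\varphi_n(u)+\Pi_n(\varphi(u))v\big]$$

takes values in $Z$ and satisfies $\tilde\varphi(u,0)=\varphi(u)$. It is therefore admissible, and $\mathfrak p(\tilde\varphi)\subseteq\mathfrak p$. By minimality, the two ideals are equal. Consequently, for $f\in\mathfrak p$ and fixed $v$, the polynomial

$$q\longmapsto\Delta_n(q)^{\deg f}\,f\big(q[n\leftarrow q_n+\Pi_n(q)v]\big)$$

belongs to $\mathfrak p$. If $q\in Z_0$ and $\Delta_n(q)\ne0$, it follows that $q[n\leftarrow q_n+\Pi_n(q)v]\in Z_0$ for every $v$. Replacing $v$ by $v-q_n$ gives (i). ∎

The vectors in (ii) may have full support. Property (i) lets us make them sparse.

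**Lemma 4.** *The map in Lemma 3(ii) can be chosen, together with sets $\mathcal J_n\supseteq\beta_n$, so that:*

- *for $n\in B'$, we have $|\mathcal J_n|\le(N-1)R$, and $q_n(z)$ is supported on $\mathcal J_n$ for all $z$ near $z^0$;*
- *for $n\notin B$, we have $|\mathcal J_n|\le NR$, and $z_n^0$ is supported on $\mathcal J_n$.*

**Proof.** We treat one mode $n\ne b$ at a time, keeping the pivots fixed. Put $h(z)=0$ if $n\in B'$, and $h(z)=z_n-z_n^0$ otherwise. For $v\in\mathbb R^{I_n}$, define

$$q^v(z)=q(z)\big[n\leftarrow\Pi_n(q(z))\,(v+h(z))\big],\qquad\psi^v=\zeta\circ q^v.$$

By (i), $q^v(z)\in Z_0$ for $z$ near $z^0$. Let $J(v)$ be the Jacobian determinant of $\psi^v$ at $z^0$.

If $n\in B'$, then $\psi^v$ is the identity and $J=1$. If $n\notin B$, the Jacobian matrix differs from the identity only in the rows belonging to $\beta_n$, and these rows are affine in $v$. Hence $\deg J\le R$. In both cases, the choice $v=q_n(z^0)$ makes $\psi^v$ the identity and gives $q^v(z^0)=q(z^0)$. Therefore

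$$f(v)=J(v)\prod_{m\ne b}\Delta_m\big(q^v(z^0)\big)$$

is a nonzero polynomial.

The factor with $m=n$ is constant, and each of the other $N-2$ minors has degree at most $R$ in $v$. Thus $\deg f\le(N-2)R$ if $n\in B'$, and $\deg f\le(N-1)R$ otherwise. By (S), we can choose $v$ with $f(v)\ne0$ and at most $\deg f$ nonzero coordinates. Put $\mathcal J_n=\operatorname{supp}v\cup\beta_n$.

By the inverse function theorem, $q^v\circ(\psi^v)^{-1}$ is defined near the new base point $\psi^v(z^0)$, and it satisfies (ii). It has the required support in mode $n$, because $\Pi_n$ changes only the coordinates in $\beta_n$. Every other component has merely been reparametrized, and keeps its value at the base point. The supports obtained in earlier steps are therefore preserved. ∎

**Proof of Theorem 5.** Put $\mathcal J_b=\bigcup_{n\in B'}\alpha_n$, a set of size at most $(N-1)R$. We show that any selection containing all the sets $\mathcal J_n$ has a local formula for $B$.

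Start from $q=q(z)$. For $n\in B'$ in increasing order, replace $q_n$ by $\Pi_n(q)(q_n+x_n)$, where $q$ denotes the current point. Nothing changes when $x=0$. For $(x,z)$ near $(0,z^0)$, the minors therefore remain nonzero, and by (i) every point obtained lies in $Z_0$. The new $n$-th component is $x_n+w_n$, where

$$w_n=q_n(z)-\mathbf E_{\beta_n}\,\mathbf M_n(q)(\alpha_n,\beta_n)^{-1}\,\mathbf M_n(q)(\alpha_n,:)\,x_n\tag{14}$$

is supported on $\mathcal J_n$.

The entries of $\mathbf M_n(q)(\alpha_n,\beta_n)$ and $\mathbf M_n(q)(\alpha_n,:)x_n$ are values of $\underline Y$ with the following arguments:

- a selected index in mode $b$;
- a selected index or $x_n$ in mode $n$;
- $x_m+w_m$ in the earlier modes of $B'$, and $q_m(z)$ in the later ones;
- $z$ outside $B$.

By multilinearity, these entries are polynomials in $\xi(x,z)$, the earlier $w_m$ and the $q_m(z)$. The inverted matrix is nonsingular at the base point. By induction, (14) expresses every $w_n$ as a smooth function of $(\xi,z)$.

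The final point lies in $Z$, so

$$0=\underline Y\big((x_n+w_n)_{n\in B'},x_b,z\big)=\underline Y(x,z)+\sum_{b\in S\subsetneq B}\ \sum_{j\in\mathcal I_{B\setminus S}}\xi_{S,j}\prod_{n\in B\setminus S}w_n(j_n).$$

This is a local formula for $B$.

Now take the union of the sets $\mathcal J_n$ over all $B$ with $|B|>d$. Each $B$ contributes at most $NR$ indices per mode. By Lemma 1(a), every selected section of order greater than $d$ is reducible, which gives (4). If $d=N-1$, only $B=[N]$ occurs, and all its sets $\mathcal J_n$ have size at most $(N-1)R$. ∎

**Remark 2.** For $N=2$, Theorem 5 gives $P\le R$, as in (1). Conversely, any decomposition (4) implies $\operatorname{rank}_d(\underline Y)\le(P+1)^{N-1}$, since at most this many selected sections carry a given mode. So, for fixed $N$, a family of tensors has SSTDs of order $d$ with bounded $P$ if and only if its $\operatorname{rank}_d$ is bounded.

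The sections of order $d$ are the most expensive to read. As in FSTD2, the redundant ones can be removed if we no longer require all sections to pass through the same subtensor.

**Theorem 6 (SSTD type 2).** *Suppose that $\operatorname{rank}_d(\underline Y)\le R$, through a family in which $R_B$ factors carry exactly the mode set $B$. Then $\underline Y$ is a linear combination of outer products of its own sections, taken from a list containing:*

- *at most $R_B$ $B$-sections for each $B$ with $|B|=d$;*
- *$O(R^{N+2d+1})$ sections of order less than $d$, with a constant depending only on $N$.*

**Proof.** Start with the at most $(P+1)^N$ sections of Theorem 5. Fix $B$ with $|B|=d$, and use (5) with $b\in B$. A factor $a_t$ either carries exactly $B$ or misses one of its modes. Hence each $B$-section can be written as $a+e$, where $a$ lies in the span of the $R_B$ factors on $B$ and $e$ has partition rank at most $R$. When $d=1$, we have $e=0$.

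Keep at most $R_B$ of the listed $B$-sections, chosen so that their parts $a$ span the parts $a$ of all the listed ones. Each discarded section is then a combination of kept sections plus an array $\underline E$ of partition rank at most $R(R+1)$.

If $d=1$, then $\underline E=0$. Otherwise, apply the last statement of Theorem 5 to the $d$-way array $\underline E$. It expresses $\underline E$ through at most $(1+(d-1)R(R+1))^d$ of its own sections, all of order less than $d$. Since $\underline E$ is a combination of at most $R+1$ sections of $\underline Y$, so is each section of $\underline E$. Add these lower-order sections of $\underline Y$ to the list.

This adds $O(R^{2d+1})$ sections for each of the $O(R^N)$ discarded ones. Substitution into (4) completes the proof. ∎

## 3 An algorithm for the SSTD cores

The cores in Theorems 5 and 6 were constructed from auxiliary data that need not be available from $\underline W$. Once the positions of the sections are known, however, those data are unnecessary: linear interpolation recovers the tensor.

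**Algorithm 1: reconstruction from sections**

INPUT: A list of sections, and access to individual entries of $\underline Y$.

OUTPUT: A linear combination $\widehat{\underline Y}$ of outer products of these sections.

1. Form all outer products $\underline T_1,\dots,\underline T_m$ of listed sections whose mode sets partition $[N]$. Put $\widehat{\underline Y}=0$.
2. For $l=1,\dots,m$, if $\underline T_l\ne0$:
   - choose a position $\omega$ with $\underline T_l(\omega)\ne0$, and scale $\underline T_l$ so that this entry is $1$;
   - read $y_\omega$, and add $(y_\omega-\widehat y_\omega)\,\underline T_l$ to $\widehat{\underline Y}$;
   - for each $l'>l$, subtract $\underline T_{l'}(\omega)\,\underline T_l$ from $\underline T_{l'}$.
3. Return $\widehat{\underline Y}$. The cores are obtained by recording these linear operations.

**Proposition 1.** *If $\underline Y$ belongs to the span $\mathcal L$ of the products in step 1, then Algorithm 1 returns $\underline Y$. Besides the listed sections, it reads at most $\dim\mathcal L$ entries.*

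**Proof.** The operations on the $\underline T_l$ preserve their span. Each final nonzero $\underline T_l$ equals $1$ at its own position and $0$ at all earlier positions. These tensors therefore form a basis of $\mathcal L$, and an element of $\mathcal L$ is determined by its values at the chosen positions. The output belongs to $\mathcal L$ and agrees with $\underline Y$ at all of them. ∎

### 3.1 Sampling complexity

A list of $s$ sections gives at most $(s+1)^N$ products. Theorem 6 and Proposition 1 thus have the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 6, let $I=\max_nI_n$. For a suitable list of sections, Algorithm 1 recovers $\underline Y$ from at most*

$$\sum_{|B|=d}R_B\prod_{n\in B}I_n\;+\;c(N,R)\,I^{d-1}\tag{15}$$

*entries in total, where $c(N,R)$ is bounded by a polynomial in $R$ for fixed $N$.*

The first term is the number of entries stored in the factors of order $d$. It cannot be reduced in general. Take $N=2d$, all sides equal to $I$, and sums of $R$ products of an array on the first $d$ modes with an array on the last $d$. For $R\le I^d$, these tensors form a set of dimension $2RI^d-R^2$. Finitely many rational formulas, each using fewer entries than this, cannot produce all of them.

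The count (15) concerns entries read, not arithmetic operations, and it assumes that the positions of the sections are given. Some such assumption is unavoidable, even for (1): locating the only nonzero entry of a matrix may require reading nearly all of it.

## 4 Examples and sharpness

### 4.1 Fibers suffice far beyond multilinear rank $P$

Let $N\ge3$. In each mode, use $r$ *short* indices $a\in[r]$ and $r^{N-1}$ *long* indices from $[r]^{N-1}$, so that $I=r+r^{N-1}$. Put $y_{i_1\dots i_N}=1$ if exactly one index is long and it equals the ordered tuple of the other indices. Let all remaining entries be zero.

In each unfolding $\mathbf Y_{(n)}$, every row is nonzero and every column has at most one nonzero entry. The multilinear rank is therefore $(I,\dots,I)$, and FSTD1 and FSTD2 both need all $I^N$ entries.

In every contracted matrix, the block indexed by two long indices is zero. Hence $\rho_{mn}\le2r$. Select the short indices and the constant tuples $(a,\dots,a)$, so that $P=2r$. Inserting $\sum_{a\in[r]}e_a$ in any $N-2$ modes of $\underline W$ gives

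$$\begin{pmatrix}0&\mathbf I_r\\ \mathbf I_r&0\end{pmatrix}.$$

Thus Theorem 3 applies, and it reads at most $NIP^{N-1}\le N2^{N-1}I^2$ entries.

The multilinear rank recovered here is $P/2+(P/2)^{N-1}$. Every tensor $[\![\underline U;\mathbf C_1,\dots,\mathbf C_N]\!]$ has multilinear ranks at most $P^{N-1}$, so the exponent $N-1$ is the best possible.

### 4.2 A tensor with no unfolding of small rank

Every tensor (3) of side $I$ has $\operatorname{rank}_2\le3$, with one factor on each of the six pairs of modes. By Corollary 1, it is recovered from $6I^2+O(I)$ suitably chosen entries.

When all six matrices are identities, each $\mathbf Y_{(n)}$ has rank $I$, since its column $(j,j,j)$ is $3e_j$. Each unfolding with two modes on either side represents the map

$$\mathbf X\longmapsto\operatorname{tr}(\mathbf X)\,\mathbf I+\mathbf X+\mathbf X^T,$$

which has rank $I(I+1)/2$. Generic matrices give ranks at least as large. Exact Tucker and tensor-train representations of these tensors therefore have cores with $\Omega(I^4)$ entries in total, for every ordering of the modes.

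### 4.3 A linear number of indices is necessary

Let $\underline Y=\sum_{a=1}^Re_a\otimes\dots\otimes e_a$. Then $\operatorname{rank}_d(\underline Y)\le R$ for every $d$, and $\rho_{mn}(\underline Y)=R$.

Suppose that (4) holds. For each $a\le R$, some product in (4) is nonzero at $(a,\dots,a)$. Each $S$-section in this product must have all its fixed indices equal to $a$, so $a\in\mathcal I_n$ for every $n\notin S$. Since $d<N$, the partition has at least two blocks, and their complements cover $[N]$. Hence $[R]\subseteq\mathcal I_n$ for all $n$, and $P\ge R$.

The bounds on $P$ in Theorems 3 and 5 are therefore optimal in the worst case, up to factors depending only on $N$.

## 5 Conclusions

Exact reconstruction of a tensor from a small cross does not require low multilinear rank. The fibers used by FSTD1 suffice whenever the intersection subtensor attains the ranks $\rho_{mn}$. More generally, for fixed $N$, sections of order at most $d$ through $O(R)$ indices per mode generate every real tensor with $\operatorname{rank}_d\le R$, and this order in $R$ is optimal.

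We have not determined whether $P=R$ always suffices in Theorem 5, or whether, for $d\ge2$, the cores can be computed from $\underline W$ alone when $P=O(R)$. Stability under noise and efficient selection of the indices also remain to be studied.
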